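# A SHORT CONVERGENCE PROOF FOR THE HYBRID STEEPEST DESCENT METHOD WITH APPROXIMATELY SHRINKING OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the method $u^{k+1}=T_ku^k-\lambda_kFT_ku^k$ for the variational inequality governed by a strongly monotone and Lipschitz continuous operator $F$ over the nonempty common fixed point set $C$ of quasi-nonexpansive operators $U_1,\dots,U_m$ on a Hilbert space. Cegielski and Zalas proved its norm convergence under the following assumptions: the steps $\lambda_k\ge 0$ tend to zero and are not summable; the operators $T_k$ fix $C$, are uniformly strongly quasi-nonexpansive and uniformly approximately shrinking, and enforce each constraint at bounded intervals; and the sets $\operatorname{Fix}U_i$ form a boundedly regular family. We give a short, self-contained proof of this theorem. We add a small multiple of $\lambda_0+\dots+\lambda_{k-1}$ to the squared error and inspect the indices at which the sum sets a new record. The proof needs no case distinction, no lemma on real sequences, no separate boundedness estimate and no weak topology. It also yields their theorem on intermittent string averaging of approximately shrinking cutters.

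**Key Words and Phrases:** variational inequality problem, quasi-nonexpansive operator, approximately shrinking operator, hybrid steepest descent method, string-averaging.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous, where $0<\eta\le\kappa$. The variational inequality problem $\mathrm{VIP}(F,C)$ asks for $z\in C$ with

$$\langle Fz,c-z\rangle\ge0\quad\text{for all }c\in C. \tag{1.1}$$

It has exactly one solution (see [17, Theorem 46.C]). The hybrid steepest descent method of Yamada [15], extended to quasi-nonexpansive operators by Yamada and Ogura [16], approximates this solution without projecting onto $C$. Allowing the operator to change from step to step, one arrives at the *generalized hybrid steepest descent* (GHSD) *method*

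$$u^0\in\mathcal H,\qquad u^{k+1}:=T_ku^k-\lambda_kFT_ku^k, \tag{1.2}$$

where $\lambda_k\ge0$ and $T_k$ is quasi-nonexpansive with $C\subseteq\operatorname{Fix}T_k$.

Cegielski and Zalas [8, Theorem 6.3] gave conditions for the norm convergence of (1.2) which cover almost cyclic controls; they are recalled in Theorem 3.2 below. Their proof verifies that the method is $s$-approximately shrinking, and takes boundedness and convergence from their earlier work [7, Lemma 9 and Theorem 12]. The later version [10, Theorem 2.17] rests on the same two results. For related theorems under regularity or demi-closedness conditions see [1, 5, 6].

Another route to results of this kind goes back to Maingé [11]. One first proves boundedness and then distinguishes two cases for the squared error $a_k:=\|u^k-z\|^2$. If $a_k$ is eventually nonincreasing, one uses a lemma on recursive inequalities such as that of Xu [14]. Otherwise one bounds $a_n$ by its value just after the most recent increase. See [2, Lemmas 2.7, 2.9 and 3.3] for a variant of this scheme, and [13] and [3, Lemma 3.1] for lemmas on real sequences which package such arguments.

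In this paper we prove [8, Theorem 6.3] from the definitions. We replace $a_k$ by

$$b_k:=a_k+\varepsilon(\lambda_0+\dots+\lambda_{k-1})$$

and consider the indices $k$ at which $b_k$ exceeds all of its predecessors. There are always infinitely many of them, so no cases arise. At such an index, comparison with $b_{k-1}$ gives both boundedness and the final error estimate, while comparison with $b_{k-s}$ shows that the last $s$ steps were short.

Dominating the error by its values at selected indices is Maingé's idea. Running maxima of a function with a linear term added are familiar from the rising sun lemma of F. Riesz [12]. We are not aware of an earlier use of this combination for method (1.2). The triangle inequality argument in Step 3 of our proof is adapted from [8].

Section 2 collects the definitions. Section 3 contains the theorem and its proof, followed by a remark showing that bounded regularity can be omitted at the price of a weak compactness argument. In Section 4 we obtain the string-averaging theorem [8, Theorem 7.6] in the same way.

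## 2. Preliminaries

**2.1. Quasi-nonexpansive operators.** Let $U:\mathcal H\to\mathcal H$ have a fixed point and let $\rho\ge0$. The operator $U$ is *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE) if

$$\|Ux-w\|^2\le\|x-w\|^2-\rho\|Ux-x\|^2\quad\text{for all }x\in\mathcal H,\ w\in\operatorname{Fix}U.$$

It is *quasi-nonexpansive* (QNE) if this holds with $\rho=0$. It is a *cutter* if $\langle w-Ux,x-Ux\rangle\le0$ for all such $x$ and $w$; every cutter is QNE. The set $\operatorname{Fix}U$ is closed and convex whenever $U$ is QNE [4, Proposition 2.6(ii)]. This fact and the unique solvability of (1.1) are the only results quoted in the proofs of our two theorems.

**2.2. Approximately shrinking operators and bounded regularity.** We use the following notions as in [8], with $d(x,D):=\inf_{y\in D}\|x-y\|$.

A QNE operator $U$ is *approximately shrinking* (AS) if $d(x^k,\operatorname{Fix}U)\to0$ for every bounded sequence with $\|Ux^k-x^k\|\to0$.

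A family $\mathcal T$ of QNE operators is *uniformly approximately shrinking* (UAS) if for every bounded sequence $\{x^k\}_{k=0}^\infty$ and every $\delta>0$ there are $\gamma>0$ and $k_0\geq 0$ such that

$$\|Tx^k-x^k\|<\gamma\ \Longrightarrow\ d(x^k,\operatorname{Fix}T)<\delta\qquad(T\in\mathcal T,\ k\ge k_0). \tag{2.1}$$

A family of closed convex sets $C_1,\dots,C_m$ with nonempty intersection $C$ is *boundedly regular* if $d(x^k,C)\to0$ for every bounded sequence with $\max_i d(x^k,C_i)\to0$.

## 3. Convergence of the general method

From now on $F$ is as in Section 1, the operators $U_i$, $i\in I:=\{1,\dots,m\}$, are QNE, the set $C:=\bigcap_{i\in I}\operatorname{Fix}U_i$ is nonempty, and $z$ is the solution of $\mathrm{VIP}(F,C)$. The theorem refers to the following property [8, Definition 6.1].

**Definition 3.1.** Let $T_k$ be $\rho_k$-SQNE, $k\ge0$. Method (1.2) is *$s$-approximately shrinking* with respect to $C$ if for every $\delta>0$ there are $\gamma>0$ and $k_0\ge s-1$ such that

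$$\sum_{j=k-s+1}^{k}\rho_j\|T_ju^j-u^j\|^2<\gamma\ \Longrightarrow\ d(u^k,C)<\delta\qquad(k\ge k_0). \tag{3.1}$$

**Theorem 3.2** (Cegielski and Zalas [8, Theorem 6.3]). *Let $\{u^k\}_{k=0}^\infty$ be given by* (1.2), *where $\lambda_k\ge0$ and $C\subseteq\operatorname{Fix}T_k$ for all $k$. Suppose that:*

(i) *each $T_k$ is $\rho_k$-SQNE and $\rho:=\inf_k\rho_k>0$;*

(ii) *$\lambda_k\to0$ and $\sum_k\lambda_k=\infty$;*

(iii) *for some $s\ge1$ and every $i\in I$, any $s$ consecutive indices include an index $j$ with $\operatorname{Fix}T_j\subseteq\operatorname{Fix}U_i$;*

(iv) *the family $\{T_k\mid k\ge0\}$ is UAS;*

(v) *the family $\{\operatorname{Fix}U_i\mid i\in I\}$ is boundedly regular.*

*Then $u^k$ converges in norm to $z$, and the method is $s$-approximately shrinking with respect to $C$.*

In [8] it is also assumed that $s\ge m$ and $\lambda_k\le2\eta/\kappa^2$. Neither restriction is needed.

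*Proof.* It suffices to prove that $u^k\to z$, since the conclusion of (3.1) then holds for all large $k$. Discarding finitely many initial terms, we may assume that $\lambda_k\le\eta/\kappa^2$ for all $k$. Put $a_k:=\|u^k-z\|^2$ and $r_k:=\|T_ku^k-u^k\|$. Of (i) we use only that

$$\|T_ku^k-u^k\|\le r_k\quad\text{and}\quad\|T_ku^k-z\|^2\le a_k-\rho r_k^2. \tag{3.2}$$

**Step 1** (*a descent inequality*). Let $M:=\|Fz\|^2/\eta$ and

$$g(x):=\eta\|x-z\|^2+2\langle Fz,x-z\rangle=\eta\|x-z+\eta^{-1}Fz\|^2-M.$$

Then $g\ge-M$, and the sublevel sets of $g$ are bounded. Fix $k$ and write $y:=T_ku^k$, $x:=u^{k+1}$ and $\lambda:=\lambda_k$, so that $y-x=\lambda Fy$. We have

$$\begin{aligned}
\|y-z\|^2-\|x-z\|^2&=2\lambda\langle Fy,x-z\rangle+\|y-x\|^2\\
&\ge2\lambda\langle Fx,x-z\rangle-2\lambda\kappa\|y-x\|\,\|x-z\|+\|y-x\|^2\\
&\ge2\lambda\langle Fx,x-z\rangle-\lambda^2\kappa^2\|x-z\|^2\ \ge\ \lambda g(x).
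\end{aligned}$$

The three inequalities follow, in turn, from Lipschitz continuity, from completing the square, and from strong monotonicity together with $\lambda\kappa^2\le\eta$. Now fix $\varepsilon>0$ and put $b_k:=a_k+\varepsilon\sum_{j<k}\lambda_j$. By (3.2),

$$b_{k+1}-b_k\le\lambda_k\big(\varepsilon-g(u^{k+1})\big)-\rho r_k^2. \tag{3.3}$$

**Step 2** (*records*). Let

$$K:=\{k\ge0\mid b_k>b_j\text{ for all }j<k\}.$$

Then $0\in K$, and $K$ is infinite because $b_k\to\infty$ by (ii). If $k(n)$ is the largest element of $K$ not exceeding $n$, then $b_n\le b_{k(n)}$. Since $\lambda_j\ge0$, it follows that

$$a_n\le a_{k(n)},\qquad\text{where }k(n)\to\infty. \tag{3.4}$$

For $k\in K$, $k\ge1$, we have $b_k>b_{k-1}$, so (3.3) gives

$$g(u^k)<\varepsilon. \tag{3.5}$$

Hence $\{u^k\}_{k\in K}$ is bounded, and by (3.4) so is the whole sequence. By (3.2) and Lipschitz continuity, $\{FT_ku^k\}_{k=0}^\infty$ is bounded too.

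For $k\in K$, $k\ge s$, we have $b_k>b_{k-s}$. Summing (3.3) and using $g\ge-M$, we get

$$\rho\sum_{j=k-s}^{k-1}r_j^2\le(\varepsilon+M)\sum_{j=k-s}^{k-1}\lambda_j.$$

The right-hand side tends to zero. Since $\|u^{j+1}-u^j\|\le r_j+\lambda_j\|FT_ju^j\|$, we conclude that

$$\max_{k-s\le j<k}\big(r_j+\|u^k-u^j\|\big)\to0\qquad(k\to\infty,\ k\in K). \tag{3.6}$$

**Step 3** (*feasibility along $K$*). Fix $i\in I$. For $k\in K$, $k\ge s$, use (iii) to choose $j=j(k)\in\{k-s,\dots,k-1\}$ with $\operatorname{Fix}T_j\subseteq\operatorname{Fix}U_i$. By (3.6), $\|T_ju^j-u^j\|\to0$. Thus (2.1), applied to the bounded sequence of iterates, gives $d(u^j,\operatorname{Fix}T_j)\to0$. As $d(u^k,\operatorname{Fix}U_i)\le\|u^k-u^j\|+d(u^j,\operatorname{Fix}T_j)$, we obtain from (3.6) that

$$d(u^k,\operatorname{Fix}U_i)\to0\qquad(k\to\infty,\ k\in K). \tag{3.7}$$

**Step 4** (*conclusion*). By (3.7) and (v), $d(u^k,C)\to0$ along $K$. By (1.1), $\langle Fz,z-u^k\rangle\le\langle Fz,c-u^k\rangle$ for all $c\in C$. Therefore (3.5) yields

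$$\eta a_k<\varepsilon+2\langle Fz,z-u^k\rangle\le\varepsilon+2\|Fz\|\,d(u^k,C)\qquad(k\in K,\ k\ge1). \tag{3.8}$$

In view of (3.4), $\limsup_n a_n\le\varepsilon/\eta$. Since $\varepsilon>0$ was arbitrary, $u^n\to z$. □

**Remark 3.3.** Theorem 3.2 remains true without (v). That condition served only to show that $L:=\limsup_{k\in K}\langle Fz,z-u^k\rangle\le0$ in (3.8). Instead, take a subsequence of $\{u^k\}_{k\in K}$ which attains $L$ and converges weakly, say to $w$. Each function $d(\cdot,\operatorname{Fix}U_i)$ is convex and continuous, hence weakly lower semicontinuous. So (3.7) gives $w\in C$, and $L=\langle Fz,z-w\rangle\le0$ by (1.1). Convergence results that do without bounded regularity are not new; compare [1, 5].

## 4. Application to string averaging

We now build $T_k$ from the operators $U_i$ by the string-averaging scheme of Censor, Elfving and Herman [9], in a form which includes [8, Procedure 7.1].

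**Procedure 4.1.** Fix $\beta,\omega\in(0,1]$ and an integer $q\ge1$. For each $k\ge0$ let

$$T_k:=\sum_{p=1}^{t_k}\omega_k^pV_k^p,\qquad\omega_k^p\ge\omega,\qquad\sum_{p=1}^{t_k}\omega_k^p=1.$$

Here each *string* $V_k^p$ is a composition of at most $q$ factors $\mathrm{Id}+\alpha(U_i-\mathrm{Id})$, and each factor has its own $i\in I$ and $\alpha\in[\beta,2-\beta]$. Let $I_k$ be the set of indices $i$ occurring in $T_k$. The procedure is *$s$-intermittent* if $I_k\cup\dots\cup I_{k+s-1}=I$ for all $k\ge0$.

**Theorem 4.2** (Cegielski and Zalas [8, Theorem 7.6]). *Let $U_i$, $i\in I$, be AS cutters, let $T_k$ be given by an $s$-intermittent Procedure 4.1, and let $\lambda_k\ge0$. If conditions* (ii) *and* (v) *of Theorem 3.2 hold, then the sequence* (1.2) *converges in norm to $z$, and the method is $s$-approximately shrinking with respect to $C$.*

*Proof.* We establish (3.2) for a different choice of $r_k$, and then (3.7). The first part is a telescoping estimate like those in [8, Propositions 4.5 and 4.6].

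The computation of $T_ku^k$ consists of elementary steps $v\mapsto v^+:=v+\alpha(U_iv-v)$. Let $D_k$ be the sum of $\|U_iv-v\|^2$ over all these steps in all strings, and put

$$r_k:=2\sqrt{qD_k},\qquad\rho:=\frac{\omega\beta}{4q}.$$

As $U_i$ is a cutter, $\langle v-z,U_iv-v\rangle\le-\|U_iv-v\|^2$. Hence

$$\|v^+-z\|^2\le\|v-z\|^2-\alpha(2-\alpha)\|U_iv-v\|^2\le\|v-z\|^2-\beta\|U_iv-v\|^2.$$

Summing along each string and using the convexity of $\|\cdot\|^2$, we get

$$\|T_ku^k-z\|^2\le a_k-\omega\beta D_k=a_k-\rho r_k^2.$$

Each elementary step has length at most $2\|U_iv-v\|$. By the Cauchy–Schwarz inequality, every point visited by a string lies within $r_k$ of $u^k$, and therefore so does $T_ku^k$. This proves (3.2). The same estimates hold with any point in place of $u^k$ and any point of $\bigcap_{i\in I_k}\operatorname{Fix}U_i$ in place of $z$. They show that this intersection equals $\operatorname{Fix}T_k$ and that $T_k$ is $\rho$-SQNE, so Definition 3.1 is applicable.

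Steps 1 and 2 of the preceding proof use only (ii) and (3.2), so they apply here. Fix $i\in I$. For $k\in K$, $k\ge s$, choose $j\in\{k-s,\dots,k-1\}$ with $i\in I_j$. Let $v^k$ be a point to which $U_i$ is applied in the computation of $T_ju^j$. By (3.6),

$$\|U_iv^k-v^k\|\le r_j\to0\quad\text{and}\quad\|v^k-u^k\|\le r_j+\|u^j-u^k\|\to0$$

along $K$. The points $v^k$ are bounded and $U_i$ is AS, so $d(v^k,\operatorname{Fix}U_i)\to0$. This gives (3.7). Step 4 now shows that $u^k\to z$, which again implies (3.1). □

By the argument of Remark 3.3, condition (v) can be omitted from Theorem 4.2 as well.
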